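# Making the high-accuracy Nyström method provably rank revealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia's high-accuracy Nyström (HAN) schemes approximate an $m\times n$ matrix by uniform sampling, alternating pivoting, and subset updates. Their supporting singular value bound covers one update, grows with a singular value gap, and assumes that the sampled pivots are already strongly rank revealing. We first replace it by a bound that does not grow with the gap and is sharp up to a constant in the usual parameter range. We then remove the assumption for a HAN scheme with exchanges. For every matrix and at every rank $k$ reached, $(1+o(1))k/\varepsilon$ uniformly sampled rows and as many columns give, with high probability, a strong rank-revealing LU factorization outside one block of size at most $\varepsilon m\times\varepsilon n$. With a factor $\log(mn)$ more samples, the rank-revealing factor is $O(k\sqrt{mn})$, as for local maximum volume pivoting with access to all entries. A lower bound shows that the order $k/\varepsilon$ is necessary. For analytic kernels with one quasi-uniform point set, the bounds hold for the whole matrix at nearly linear cost.

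**Key words.** high-accuracy Nyström method, strong rank-revealing factorization, progressive sampling, subset update, maximum volume, kernel matrix

**AMS subject classifications.** 15A23, 65F55, 68W20

## 1. Introduction

Nyström and cross approximations represent $A\in\mathbb R^{m\times n}$ by $k$ of its rows and columns:
$$A\approx A_{:,\mathcal J}A_{\mathcal I,\mathcal J}^{-1}A_{\mathcal I,:}.\tag{1.1}$$
Their quality depends on the pivot block $A_{\mathcal I,\mathcal J}$. In a strong rank-revealing factorization [15, 18], the interpolation coefficients are bounded, and the pivot block and its Schur complement reproduce all singular values of $A$ within a factor $f$. Pivot blocks of locally maximal volume achieve $f=O(k\sqrt{mn})$ [9, 18, 19, 20], and this order is sharp for such blocks [9]. The methods that find them examine the whole matrix.

The HAN schemes of Xia [21] examine only a few rows and columns, yet often come close to the truncated SVD in experiments. The main theoretical result in [21, section 3.2] concerns a subset update. Suppose a $k\times k$ pivot block is rank revealing with factor $f$ and coefficient bound $c$, and a $b\times b$ pivot block of its Schur complement is rank revealing with factor $\hat f$. The merged block is then stated to have the factor
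$$(1+s\hat f+s\hat fb^2c^2)f^2\hat f,\qquad s=\sigma_k(A)/\sigma_{k+1}(A).\tag{1.2}$$
The two hypotheses are not proved for sampled pivots. The decay of the error and a probabilistic rank-revealing analysis are left open in [21].

Related analyses need either structure in $A$ or global information about it. Chiu and Demanet [4] treat uniform sampling under incoherence. Cortinovis and Ying [8] combine it with strong rank-revealing QR and allow a mixture of sparse and incoherent factors. Alternating pivoting is studied in [17]. Recent convergence rates for pivoted LU assume nearly maximal pivots [11] or sampling probabilities derived from the residual [10]. For arbitrary matrices, a uniform sample is known to represent a large part of the rows or columns [3, 7], but these results do not provide a rank-revealing pivot block.

This paper strengthens the result of [21] in the following ways.

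1. *A sharp update bound.* Under the same hypotheses, (1.2) can be replaced by
$$\max\{f\hat f,\ f/s+(1+kbc^2)\hat f\}.$$
This is optimal within a factor of $3$ when $k\ge2$, $f\ge\hat f$, and $f>1+bc^2$. The extremal example also shows that (1.2) needs a correction when $k$ is large.

2. *Removal of the hypotheses.* We add an exchange rule to the HAN framework. Our main result, Theorem 3.4, shows that the scheme is strongly rank revealing at all ranks it reaches, for every matrix, outside a block of size at most $\varepsilon m\times\varepsilon n$. It needs $(1+o(1))k/\varepsilon$ samples per side for $f=O(k^4\sqrt{mn})$, or $O(k\log(mn)/\varepsilon)$ samples for $f=O(k\sqrt{mn})$.

3. *Error decay and accuracy control.* Outside that block, the entrywise error at every step is within a power of $k$ of the best possible error. The samples used for pivoting also certify this error.

4. *Kernel matrices and optimality.* No exceptional block is needed for analytic kernels with one quasi-uniform point set. For general matrices it cannot be avoided, and the sample size $k/\varepsilon$ is asymptotically necessary.

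To our knowledge, Theorem 3.4 is the first strong rank-revealing guarantee for a sampled LU factorization that makes no assumption on the matrix. It concerns a modified HAN scheme, and we do not claim it for the three schemes of [21] as they stand.

Section 2 treats the subset update. Section 3 presents the scheme and proves the main theorem. Section 4 covers kernel matrices and the lower bound, and Section 5 concludes.

Throughout, arithmetic is exact and $m,n\ge2$. We write $\|\cdot\|_{\max}$ for the largest entry in magnitude and $\|\cdot\|_\infty$ for the largest absolute row sum. Singular values with indices beyond the dimensions of a matrix are zero.

## 2. Subset updates and a singular value study

Let $A_{11}=A_{\mathcal I,\mathcal J}$ be a nonsingular $k\times k$ submatrix. After permutations,
$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
=\begin{pmatrix}I\\E\end{pmatrix}A_{11}\begin{pmatrix}I&F\end{pmatrix}+\begin{pmatrix}0&\\&S\end{pmatrix},\tag{2.1}$$
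where $E=A_{21}A_{11}^{-1}$, $F=A_{11}^{-1}A_{12}$, and $S=A_{22}-EA_{12}$. Interlacing and Weyl's inequality give
$$\sigma_i(A_{11})\le\sigma_i(A),\qquad \sigma_j(S)\ge\sigma_{k+j}(A).\tag{2.2}$$
We call $A_{11}$ an *$(f,c)$-strong pivot block* of $A$ if $\|E\|_{\max},\|F\|_{\max}\le c$ and
$$\sigma_i(A_{11})\ge\sigma_i(A)/f\quad(1\le i\le k),\qquad \sigma_j(S)\le f\sigma_{k+j}(A)\quad(j\ge1).\tag{2.3}$$
For square nonsingular $A$, we also have the block inverse formula
$$A^{-1}=\begin{pmatrix}A_{11}^{-1}&\\&0\end{pmatrix}+\begin{pmatrix}-F\\I\end{pmatrix}S^{-1}\begin{pmatrix}-E&I\end{pmatrix}.\tag{2.4}$$

This formula leads to an additive estimate. The second assertion below is a version of the standard criterion for rank-revealing LU [18, 20].

**Lemma 2.1.** *Let $\omega=\sqrt{(1+\|E\|_2^2)(1+\|F\|_2^2)}$. If $\sigma_j(S)>0$, then*
$$\frac1{\sigma_{k+j}(A)}\le\frac1{\sigma_k(A_{11})}+\frac{\omega}{\sigma_j(S)}.\tag{2.5}$$
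*Moreover, (2.3) holds with $f=\omega+\|A_{11}^{-1}\|_2\|S\|_2$.*

*Proof.* Let $X$ and $Y$ contain the leading $j$ left and right singular vectors of $S$, and set
$$M=\operatorname{diag}(I,X)^TA\operatorname{diag}(I,Y).$$
This square matrix has pivot block $A_{11}$, coefficient matrices $X^TE$ and $FY$, and Schur complement $\operatorname{diag}(\sigma_1(S),\dots,\sigma_j(S))$. By (2.4), $\|M^{-1}\|_2$ is at most the right-hand side of (2.5). Since $\sigma_{k+j}(A)\ge\sigma_{k+j}(M)$, (2.5) follows.

Multiplying (2.5) by $\sigma_j(S)$ gives the second inequality in (2.3). For the first, (2.1) gives
$$\sigma_i(A)\le\omega\sigma_i(A_{11})+\|S\|_2\le(\omega+\|A_{11}^{-1}\|_2\|S\|_2)\,\sigma_i(A_{11}).\qquad\square$$

A subset update selects a nonsingular $b\times b$ submatrix $S_{22}$ of $S$ and appends its indices to $\mathcal I$ and $\mathcal J$. Let $\tilde A_{11}$ be the enlarged pivot block. Its Schur complement in $A$ equals the Schur complement $\hat S$ of $S_{22}$ in $S$.

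**Theorem 2.2.** *Suppose $A_{11}$ is an $(f,c)$-strong pivot block of $A$ and*
$$\sigma_i(S_{22})\ge\sigma_i(S)/\hat f\quad(1\le i\le b),\qquad\sigma_j(\hat S)\le\hat f\sigma_{b+j}(S)\quad(j\ge1).\tag{2.6}$$
*Then*
$$\sigma_i(\tilde A_{11})\ge\sigma_i(A)/\tilde f\quad(1\le i\le k+b),\qquad\sigma_j(\hat S)\le\tilde f\sigma_{k+b+j}(A)\quad(j\ge1),\tag{2.7}$$
*where $\tilde f=\max\{f\hat f,\ f/s+(1+kbc^2)\hat f\}$ and $s=\sigma_k(A)/\sigma_{k+1}(A)\ge1$.*

*Proof.* For $i\le k$, interlacing gives $\sigma_i(\tilde A_{11})\ge\sigma_i(A_{11})\ge\sigma_i(A)/f$.

For the other indices, apply (2.5) to $\tilde A_{11}$ with pivot block $A_{11}$. The Schur complement is $S_{22}$. The coefficient matrices are $b\times k$ and $k\times b$ submatrices of $E$ and $F$, so $\omega\le1+kbc^2$. For $1\le j\le b$, (2.2), (2.3), and (2.6) yield
$$\frac{\sigma_{k+j}(A)}{\sigma_{k+j}(\tilde A_{11})}\le f\,\frac{\sigma_{k+j}(A)}{\sigma_k(A)}+\omega\hat f\,\frac{\sigma_{k+j}(A)}{\sigma_j(S)}\le\frac fs+(1+kbc^2)\hat f.$$
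Finally, as in [21], $\sigma_j(\hat S)\le\hat f\sigma_{b+j}(S)\le f\hat f\sigma_{k+b+j}(A)$. $\square$

A gap therefore only helps. The next proposition shows that both parts of $\tilde f$ are needed.

**Proposition 2.3.** *Let $k\ge2$, $c\ge1$, and $1\le\hat f\le f$. Any factor $\tilde f$ for which the hypotheses of Theorem 2.2 with $s=1$ imply (2.7) satisfies $\tilde f\ge f\hat f$. If $f>1+bc^2$, it also satisfies $\tilde f\ge(1+(k-1)bc^2)\hat f$.*

*Proof.* For the first bound, take $A=\operatorname{diag}(A_{11},S_{22},\hat S)$ with
$$A_{11}=\operatorname{diag}(I_{k-1},1/f),\qquad S_{22}=I_b,\qquad\hat S=\hat f.$$
The singular values of $A$ are $\hat f,1,\dots,1,1/f$. The hypotheses hold with $s=1$, and $\sigma_1(\hat S)/\sigma_{k+b+1}(A)=f\hat f$.

For the second bound, put $h=k-1$, $w=1+hbc^2$, and $p=\lfloor\log_2w\rfloor$. Let $Z$ be the $b\times h$ matrix with all entries $c$. For $t\ge\hat f$, define
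$$D_t=\operatorname{diag}(t^h,\dots,t),\qquad M_t=\begin{pmatrix}I\\Z\end{pmatrix}D_t\begin{pmatrix}I&Z^T\end{pmatrix}+\begin{pmatrix}0&\\&I_b\end{pmatrix},$$
$$G=\operatorname{diag}(\hat fI_b,2^{-1},\dots,2^{-p}),\qquad A=\operatorname{diag}(\hat f,M_t,G).$$
Choose $A_{11}=\operatorname{diag}(\hat f,D_t)$. Then $S=\operatorname{diag}(I_b,G)$, and (2.6) holds with $S_{22}=I_b$ and $\hat S=G$.

To verify (2.3), let $t\to\infty$. Removing the $i-1$ largest rank-one terms from $M_t$ and using Weyl's inequality gives the upper bound in
$$t^{h+1-i}\le\sigma_i(M_t)\le(1+bc^2+o(1))\,t^{h+1-i},\qquad i\le h.$$
The lower bound follows from (2.2), which also shows that the other $b$ singular values of $M_t$ are at most $1$. By (2.4), these converge to the eigenvalues of $(I+ZZ^T)^{-1}$, namely $1$ with multiplicity $b-1$ and $1/w$.

Hence $\sigma_k(A)=\dots=\sigma_{k+b}(A)=\hat f$ and $s=1$. The list $(\sigma_j(S))_j$ and the limit of $(\sigma_{k+j}(A))_j$ both begin with $b$ copies of $\hat f$ and $b-1$ ones. They continue, respectively, with
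$$1,2^{-1},\dots,2^{-p}\qquad\text{and}\qquad2^{-1},\dots,2^{-p},1/w.$$
Corresponding entries have ratio at most $2$. Since $f>1+bc^2\ge2$, (2.3) holds for large $t$. Finally, $\tilde A_{11}=\operatorname{diag}(\hat f,M_t)$, so $\sigma_{k+b}(A)/\sigma_{k+b}(\tilde A_{11})\to w\hat f$. $\square$

The factor in Theorem 2.2 is at most three times the larger of these lower bounds. It is exactly optimal when the maximum defining it equals $f\hat f$.

*Remark 2.4.* For $b=c=\hat f=s=1$ and $f=3$, the expression (1.2) equals $27$, whereas the example requires $\tilde f\ge k$. The proof in the arXiv version of [21] counts the coefficient blocks as $b\times b$ matrices. With $b^2$ replaced by $kb$, that proof is valid, and the resulting factor is always larger than the one in Theorem 2.2.

Even a sharp one-step bound cannot justify a long sequence of updates. Consider the classical unit upper triangular matrix with $-1$ everywhere above the diagonal. Each diagonal pivot is a largest entry of its Schur complement. The last Schur complement nevertheless equals $1$, while $\sigma_n\le2^{2-n}$. A polynomial bound at all ranks thus requires a way to revise earlier pivots.

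## 3. A rank-revealing high-accuracy Nyström scheme

We first describe the scheme and its deterministic properties. We then show that what it enforces on the samples extends to most rows and columns.

### 3.1. Progressive pivoting with exchanges

For the current pivot block, write
$$W=A_{\mathcal I,\mathcal J}^{-1},\qquad U=A_{:,\mathcal J}W,\qquad V^T=WA_{\mathcal I,:},\qquad\mathcal E=A-UA_{\mathcal I,:}.$$
The error $\mathcal E$ of (1.1) is the Schur complement padded with zeros. For empty index sets, $\mathcal E=A$.

Let $i\notin\mathcal I$ and $j\notin\mathcal J$. The bordered matrix $M=A_{\mathcal I\cup\{i\},\mathcal J\cup\{j\}}$, with the new indices placed last, has determinant $\mathcal E_{ij}\det A_{\mathcal I,\mathcal J}$. If $\mathcal E_{ij}\ne0$, then (2.4) becomes
$$M^{-1}=\begin{pmatrix}W&\\&0\end{pmatrix}+\frac1{\mathcal E_{ij}}\begin{pmatrix}-V_{j,:}^T\\1\end{pmatrix}\begin{pmatrix}-U_{i,:}&1\end{pmatrix}.\tag{3.1}$$
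Suppose we replace the $p$th pivot row by row $i$, or the $q$th pivot column by column $j$, or both. The volume $|\det A_{\mathcal I,\mathcal J}|$ is then multiplied, respectively, by
$$|U_{ip}|,\qquad|V_{jq}|,\qquad|U_{ip}V_{jq}+W_{qp}\mathcal E_{ij}|.\tag{3.2}$$
These known identities [18] follow by reading the cofactors of $M$ from (3.1). They extend to $\mathcal E_{ij}=0$ by continuity.

**Algorithm 3.1 (HAN-E, a HAN scheme with exchanges).** The inputs are $c>1$, a tolerance $\tau>0$, and nondecreasing sample sizes $N_k\ge k+1$. Start with $\mathcal I=\mathcal J=\varnothing$. For $k=0,1,2,\dots$, do the following.

1. (*Progressive sampling*) Draw row and column indices independently and uniformly, with replacement, until $N_k$ of each have been drawn in total. Let $e$ be the largest $|\mathcal E_{ij}|$ for which row $i$ or column $j$ has been drawn, and let $(i_*,j_*)$ attain it. These quantities are updated whenever the pivot block changes.

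2. (*Refinement*, for $k\ge1$) Perform the first applicable exchange below, and repeat until none applies.
   - If some $|U_{ip}|>c$, replace the $p$th pivot row by row $i$.
   - If some $|V_{jq}|>c$, replace the $q$th pivot column by column $j$.
   - If some $|W_{qp}|\,e>2c^2$, replace the $p$th pivot row by row $i_*$ and the $q$th pivot column by column $j_*$.

3. (*Accuracy check*) Set $e_k=e$ and record the current block as the pivot block of step $k$. If $e_k\le\tau$, set $r=k$ and return (1.1).

4. (*Subset update*) Append $i_*$ to $\mathcal I$ and $j_*$ to $\mathcal J$.

The first two exchanges are the usual maximum volume steps [12]. The third is a sampled version of a test used with full access to $A$ in [1, 18, 20]. Compared with [21], the scheme keeps its samples, adds one pivot per step, refines until no exchange applies, and includes the third exchange.

The pivot block of each step $k\ge1$ satisfies
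$$\|U\|_{\max}\le c,\qquad\|V\|_{\max}\le c,\qquad e_k\|W\|_{\max}\le2c^2.\tag{3.3}$$
We measure its accuracy against
$$\xi_k(A)=\min\{(k+1)\sigma_{k+1}(A),\ (k+1)^2\gamma_k(A)\},\qquad\gamma_k(A)=\min_{\operatorname{rank}L\le k}\|A-L\|_{\max}.$$
This is the entrywise error bound of Goreinov and Tyrtyshnikov for a pivot block of globally maximal volume [13, 14]. It cannot increase when $A$ is replaced by a submatrix. The following observation underlies their bound.

**Lemma 3.1.** *If $M$ is a nonsingular $(k+1)\times(k+1)$ submatrix of $B$, then $1/\|M^{-1}\|_{\max}\le\xi_k(B)$.*

*Proof.* Since $\|M^{-1}\|_2\le(k+1)\|M^{-1}\|_{\max}$, the left-hand side is at most $(k+1)\sigma_{k+1}(M)$. Now use $\sigma_{k+1}(M)\le\sigma_{k+1}(B)$ and $\sigma_{k+1}(M)\le(k+1)\gamma_k(M)\le(k+1)\gamma_k(B)$. $\square$

**Proposition 3.2.** *Every run of HAN-E terminates, and*
$$e_k\le3c^2\xi_k(A),\qquad0\le k\le r.\tag{3.4}$$
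*In particular, $r\le\min\{k:3c^2\xi_k(A)\le\tau\}$. If $r\ge1$, the total number $\nu$ of exchanges satisfies*
$$\nu\le r\log_c(\sqrt r\,\|A\|_{\max}/\tau).$$
*The scheme reads at most $N_r+r+\nu$ rows and as many columns, and uses $O((1+r+\nu)N_r(m+n))$ operations.*

*Proof.* By (3.2), each of the first two exchanges multiplies the volume by more than $c$. The third is performed only when $\|U\|_{\max},\|V\|_{\max}\le c$, so its factor exceeds $2c^2-c^2>c$. Thus the pivot block stays nonsingular and each refinement ends. The rank cannot exceed $\min\{m,n\}$, so the scheme terminates.

Each subset update multiplies the volume by more than $\tau$, starting from volume $1$ for the empty block. Hadamard's inequality gives $\tau^rc^\nu\le(\sqrt r\|A\|_{\max})^r$, which bounds $\nu$.

If $e_k>0$, border the pivot block at $(i_*,j_*)$. By (3.1) and (3.3), $\|M^{-1}\|_{\max}\le3c^2/e_k$. Lemma 3.1 gives (3.4).

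Each exchange or update reads at most one new row and one new column. It changes $W$ by a matrix of rank at most two, given by the Sherman–Morrison–Woodbury formula or by (3.1). Hence $U$, $V$, and $\mathcal E$ change by matrices of bounded rank whose factors cost $O((k+1)(m+n))$ operations. Updating and searching $U$, $V$, $W$, and the sampled part of $\mathcal E$ costs $O(N_k(m+n))$. Each new sample costs $O((k+1)(m+n))$. Summing these costs proves the claim. $\square$

### 3.2. From sampled to unsampled columns

The pivots depend on the samples, so $e_k$ is not an independent error estimate. We handle this dependence with a property of the samples that makes no reference to the computed pivots.

The proof uses a maximum volume subset of the sampled columns, which is never computed. Such subsets are used to cover unsampled columns in [3]. The probability estimate adapts the subsampling argument of Clarkson and Shor [5] and is related to stable sample compression [2].

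**Lemma 3.3.** *Let $0<\varepsilon<1$ and $\ell>0$. Let $\mathcal D$ be the set of column indices obtained in $N$ independent uniform draws, where $\varepsilon N\ge(\sqrt{k+1}+\sqrt\ell)^2$. With probability at least $1-\exp(-\ell)$, there is $\mathcal T\subset\mathcal D$ with $|\mathcal T|\le k+1$ such that all but at most $\varepsilon n$ columns have the form*
$$A_{:,j}=A_{:,\mathcal T}w+z,\qquad\|w\|_\infty\le1,\qquad\|z\|_\infty\le2\xi_k(A_{:,\mathcal D}).\tag{3.5}$$

*Proof.* Call $\mathcal T$ a *candidate* if it indexes at most $k+1$ linearly independent columns. The empty set is allowed. Let $v(\mathcal T)$ be the largest volume of a $|\mathcal T|\times|\mathcal T|$ submatrix of $A_{:,\mathcal T}$. Order the candidates first by size, then by $v$, and then by a fixed tie-breaking rule. Write $\operatorname{best}(\mathcal X)$ for the greatest candidate contained in $\mathcal X$, and put
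$$\mathcal V(\mathcal T)=\{j:\operatorname{best}(\mathcal T\cup\{j\})\ne\mathcal T\}.$$
Take $\mathcal T=\operatorname{best}(\mathcal D)$. Then $\mathcal V(\mathcal T)\cap\mathcal D=\varnothing$.

We first prove (3.5) for $j\notin\mathcal V(\mathcal T)$. It is clear if $j\in\mathcal T$. It is also clear if $\mathcal T$ is empty, since then $A_{:,j}=0$. Otherwise, let $B=A_{\mathcal K,\mathcal T}$ attain $v(\mathcal T)$, and set
$$w=B^{-1}A_{\mathcal K,j},\qquad z=A_{:,j}-A_{:,\mathcal T}w.$$
The block $B$ has maximal volume among the submatrices of its size in $A_{:,\mathcal T\cup\{j\}}$. All three corresponding ratios in (3.2) are therefore at most $1$, which gives
$$\|w\|_\infty\le1,\qquad\|B^{-1}\|_{\max}\|z\|_\infty\le2.$$
If $|\mathcal T|=k+1$, Lemma 3.1 yields (3.5). If $|\mathcal T|\le k$, then $\mathcal T\cup\{j\}$ is not a candidate. In that case $A_{:,j}$ lies in the range of $A_{:,\mathcal T}$, and $z=0$.

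It remains to bound $\pi=\Pr(|\mathcal V(\mathcal T)|>\varepsilon n)$. Mark each draw independently with probability $\theta\in(0,1)$, and let $\mathcal T'$ be the best candidate among the marked indices. Consider the event that $|\mathcal V(\mathcal T')|>\varepsilon n$ and no unmarked draw lies in $\mathcal V(\mathcal T')$.

Given the draws, all elements of $\mathcal T$ are marked with probability at least $\theta^{k+1}$, and then $\mathcal T'=\mathcal T$. The event thus has probability at least $\theta^{k+1}\pi$. On the other hand, given the marks and the marked draws, the unmarked draws are independent and uniform. If there are $u$ of them, the event has conditional probability at most $(1-\varepsilon)^u$. Averaging gives
$$\theta^{k+1}\pi\le(\theta+(1-\theta)(1-\varepsilon))^N\le\exp(-(1-\theta)\varepsilon N).$$
Set $a=k+1$, $x=\varepsilon N$, and $\theta=a/x$. Since $\ln y\le2(\sqrt y-1)$,
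$$\pi\le\exp\big(a\ln(x/a)+a-x\big)\le\exp\big(-(\sqrt x-\sqrt a)^2\big)\le\exp(-\ell).\qquad\square$$

### 3.3. Singular value bounds and accuracy control

Fix $0<\varepsilon,\delta<1$ and put $\ell_k=\ln(2(k+1)(k+2)/\delta)$. We consider two sampling schedules, with associated constants:
$$\begin{array}{llll}
\text{(a)}&N_k=\big\lceil(\sqrt{k+1}+\sqrt{\ell_k})^2/\varepsilon\big\rceil,&\lambda_k=3c(k+1)^3,&\beta_k=5c^2(k+1);\\[4pt]
\text{(b)}&N_k=\big\lceil(k\ln(mn)+\ell_k)/\varepsilon\big\rceil,&\lambda_k=1,&\beta_k=3c^2.
\end{array}$$
Schedule (a) does not depend on $m$ or $n$. For fixed $\delta$, it has $N_k=(1+o(1))k/\varepsilon$ as $k\to\infty$.

**Theorem 3.4.** *Apply HAN-E with either schedule to any $A\in\mathbb R^{m\times n}$. With probability at least $1-\delta$, the following holds at all steps $0\le k\le r$ simultaneously. There are sets $\mathcal R$ of nonpivot rows and $\mathcal C$ of nonpivot columns, depending on $k$, with $|\mathcal R|\le\varepsilon m$ and $|\mathcal C|\le\varepsilon n$, such that:*

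*(i) For every $(i,j)\notin\mathcal R\times\mathcal C$,*
$$|\mathcal E_{ij}|\le\min\{\lambda_ke_k,\ \beta_k\xi_k(A)\}.\tag{3.6}$$

*(ii) If $k\ge1$, then $A_{\mathcal I,\mathcal J}$ is an $(f_k,c)$-strong pivot block, with*
$$f_k=3c^2\lambda_k\,k\sqrt{mn},$$
*of each of the following matrices:*

- *$A$ with the columns $\mathcal C$ deleted;*
- *$A$ with the rows $\mathcal R$ deleted;*
- *$A$ with the block $A_{\mathcal R,\mathcal C}$ replaced by the same block of the approximation (1.1).*

*Proof.* Regard the draws as two infinite sequences, of which step $k$ uses the first $N_k$ terms. Fix $k$, and let $\mathcal D$ be the corresponding set of column indices. We give an event of probability at least $1-\exp(-\ell_k)$ on which at most $\varepsilon n$ columns contain an entry violating (3.6), if step $k$ is reached.

For schedule (a), take the event of Lemma 3.3. We have $\mathcal E=\Pi A$, where $\Pi=I-UI_{\mathcal I,:}$ and $\|\Pi\|_\infty\le1+kc$. Applying $\Pi$ to (3.5) gives
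$$\|\mathcal E_{:,j}\|_\infty\le(k+1)e_k+2(1+kc)\,\xi_k(A_{:,\mathcal D}).\tag{3.7}$$
The computed approximation shows that $\gamma_k(A_{:,\mathcal D})\le e_k$. Hence $\xi_k(A_{:,\mathcal D})\le(k+1)^2e_k$, and (3.7) is at most $3c(k+1)^3e_k$. By (3.4) and $\xi_k(A_{:,\mathcal D})\le\xi_k(A)$, it is also at most $5c^2(k+1)\xi_k(A)$.

For schedule (b), associate with each nonsingular $k\times k$ block a set of $\lfloor\varepsilon n\rfloor+1$ columns on which its error has the largest $\infty$-norms. There are at most $(mn)^k$ blocks. The probability that $\mathcal D$ misses one of these sets is at most
$$(mn)^k\exp(-\varepsilon N_k)\le\exp(-\ell_k).$$
If $\mathcal D$ meets the set associated with the computed block, then at most $\lfloor\varepsilon n\rfloor$ columns satisfy $\|\mathcal E_{:,j}\|_\infty>e_k$. The other columns satisfy (3.6) by (3.4).

The same arguments apply to the rows by transposition. The total failure probability is at most $\sum_{k\ge0}2\exp(-\ell_k)=\delta$. Let $\mathcal R$ and $\mathcal C$ be the rows and columns that contain a violation of (3.6). They avoid the pivot rows and columns, where $\mathcal E$ vanishes. This proves (i).

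For each matrix in (ii), the coefficient matrices are submatrices of $U$ and $V$. Their entries are at most $c$ in magnitude, so
$$\omega\le\sqrt{(1+c^2k(m-k))(1+c^2k(n-k))}\le c^2k\sqrt{mn}.$$
By (i), the corresponding Schur complement $S'$ has $\|S'\|_{\max}\le\lambda_ke_k$. Then (3.3) gives
$$\|W\|_2\|S'\|_2\le k\|W\|_{\max}\sqrt{mn}\,\lambda_ke_k\le2c^2\lambda_kk\sqrt{mn}.$$
Lemma 2.1 completes the proof. $\square$

Part (ii) is the conclusion of the subset update bound, obtained without its hypotheses and without compounding over the steps. Under schedule (b), the factor $3c^2k\sqrt{mn}$ has the same order as for local maximum volume pivoting on the full matrix. The exceptional block contains at most a fraction $\varepsilon^2$ of the entries, although the scheme does not locate it.

Part (i) addresses the question of error decay raised in [21]. For example, if $\sigma_k(A)=O(\rho^{-k})$ with $\rho>1$, then schedule (b) gives entrywise error $O(k\rho^{-k})$ outside the block. At termination, that error is at most $\tau$. The estimator in [16] uses additional columns, whereas this certificate reuses the pivoting samples.

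For fixed $c$ and $\delta$, schedule (a) costs $O(\varepsilon^{-1}r^2(m+n))$ operations times the logarithmic factor in Proposition 3.2. For fixed $\varepsilon$, this matches the cost of the fastest schemes in [21] up to that factor.

*Remark 3.5.* One may sample only columns, as in [21]. The same proof then gives Theorem 3.4 with $\mathcal R$ equal to the set of all nonpivot rows, and with no bound on $|\mathcal R|$.

## 4. Kernel matrices and the limits of sampling

Smoothness and separation alone do not remove the exceptional block. In the plane, take all $x_i=(0,0)$ and all $y_j=(1,0)$, except for
$$x_{i_0}=(1-\cos\theta,\sin\theta),\qquad y_{j_0}=(\cos\theta,\sin\theta),$$
where $\theta>0$ is small. The two sets are well separated. The matrix $(1/|x_i-y_j|)$ consists of ones except at $(i_0,j_0)$, and finding this entry requires reading a constant fraction of the matrix. Similar hidden entries appear in [8, 16].

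We first give a condition that excludes this behavior and then quantify the general obstruction.

### 4.1. Bounds for the whole matrix

Call a subspace $\mathcal Y\subset\mathbb R^n$ *$(\varepsilon,\Lambda)$-spread* if
$$\|y\|_\infty\le\Lambda\max_{j\notin\mathcal C}|y_j|\qquad\text{for all }y\in\mathcal Y\text{ and }|\mathcal C|\le\varepsilon n.$$
The following extension step is an entrywise analogue of an argument in [4, section 2.2].

**Proposition 4.1.** *Suppose $\|A-L\|_{\max}\le\eta$, where the rows of $L$ lie in an $(\varepsilon,\Lambda)$-spread subspace. Put*
$$\hat\lambda_k=\Lambda\lambda_k+(1+\Lambda)(1+kc)\eta/\tau.$$
*On the event of Theorem 3.4, $\|\mathcal E\|_{\max}\le\hat\lambda_k\max\{e_k,\tau\}$ at every step. For $1\le k<r$, the pivot block is $(3c^2\hat\lambda_kk\sqrt{mn},c)$-strong for $A$ itself.*

*Proof.* Write $\mathcal E=\Pi L+\Pi(A-L)$. The entries of the second term are at most $(1+kc)\eta$ in magnitude. Each row of $\Pi L$ lies in the spread subspace and is bounded outside $\mathcal C$ by $\lambda_ke_k+(1+kc)\eta$. Therefore
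$$\|\mathcal E\|_{\max}\le\Lambda\lambda_ke_k+(1+\Lambda)(1+kc)\eta.$$
For $k<r$ we have $e_k>\tau$, so the proof of Theorem 3.4(ii) applies to $A$ with $\hat\lambda_k$ in place of $\lambda_k$. $\square$

Now let $A=(\kappa(x_i,y_j))$, where the $x_i$ are arbitrary and $y_j\in[-1,1]^d$. Suppose $\|A\|_{\max}\le K$. Suppose also that, for some $\rho>1$ and every $p\ge1$, each function $\kappa(x_i,\cdot)$ is uniformly within $K\rho^{-p}$ of a polynomial of degree at most $p$ in each variable. Such constants exist when these functions have uniformly bounded analytic extensions to a complex neighborhood of the cube.

For $0<\tau\le K/2$, let $p$ be the least positive integer with
$$3c^2((p+1)^d+1)^2K\rho^{-p}\le\tau.\tag{4.1}$$
Then $p=O(\log(K/\tau))$. We obtain spreadness from a polynomial inequality, as is done for random training sets in [6].

**Corollary 4.2.** *Let $h=1/(2dp^2)$. Suppose every axis-parallel subcube of $[-1,1]^d$ with side $h$ contains at least $\vartheta h^dn$ of the $y_j$, where $\vartheta>0$. Run HAN-E with schedule (b) and $\varepsilon=\vartheta h^d/2$. With probability at least $1-\delta$:*

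- *for every $1\le k<r$, the pivot block is $(9c^2k\sqrt{mn},c)$-strong for $A$, and $\|\mathcal E\|_{\max}\le9c^2\xi_k(A)$;*
- *the returned approximation has $\|\mathcal E\|_{\max}\le3\tau$.*

*The cost is $O(p^{4d+1}(m+n)\log(mn/\delta))$, with a constant depending only on $c,d,\rho,\vartheta$.*

*Proof.* Let $g$ have degree at most $p$ in each variable, and let $\|g\|$ be its maximum modulus on the cube. Markov's inequality for polynomials states that each first partial derivative is bounded there by $p^2\|g\|$. Thus $|g|\ge\|g\|/2$ on a subcube of side $h$ containing a maximizer. This subcube contains more than $\varepsilon n$ points, so the vectors $(g(y_j))_j$ form an $(\varepsilon,2)$-spread subspace.

The polynomial approximations give a matrix $L$ of rank at most $(p+1)^d$ with $\eta=K\rho^{-p}$. By (4.1) and Proposition 3.2, $r\le(p+1)^d$. Inequality (4.1) then also gives $3(1+kc)\eta\le\tau$ for $k\le r$. Hence $\hat\lambda_k\le3$, and the bounds follow from Proposition 4.1 and (3.4).

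For the cost, use $1+r+\nu=O(p^{d+1})$ and $N_r=O(p^{3d}\log(mn/\delta))$ in Proposition 3.2. $\square$

The polynomials enter only the analysis and the choice of $\varepsilon$. The scheme itself reads only matrix entries.

### 4.2. A lower bound for the sample size

The next result applies to every algorithm, even if it may choose individual entries adaptively and needs to bound only one singular value.

**Theorem 4.3.** *Let $k\ge1$ and $\alpha=(\lfloor\varepsilon n\rfloor+k)/n$. Suppose a randomized algorithm reads at most $Q$ entries of an $n\times n$ zero-one matrix $A$ and returns sets $\mathcal I,\mathcal J$ of size at most $k$. Suppose that for every such $A$, with probability at least $1-\delta$,*
$$\sigma_k(A_{\mathcal I,\mathcal J})\ge\sigma_k(A_{:,\{1:n\}\setminus\mathcal C})/f$$
*for some finite $f$ and some $\mathcal C$ with $|\mathcal C|\le\varepsilon n$. Then*
$$Q+k^2\ge(1-\delta-5\sqrt\alpha)\,kn/\alpha.$$

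*Proof.* We may assume $\alpha<1/25$. Put $u=\alpha n$ and $t=u+\lfloor u\sqrt\alpha\rfloor$. Let $A$ have ones at a uniformly random set of $t$ positions.

The expected number of ones that share a row or column with another one is at most $2t^2/n$. The remaining ones form a permutation submatrix. Markov's inequality for random variables gives
$$\Pr(\operatorname{rank}A<u)\le\frac{2t^2}{n(t-u+1)}\le2\sqrt\alpha(1+\sqrt\alpha)^2.$$
If $\operatorname{rank}A\ge u$, deleting at most $\varepsilon n$ columns leaves rank at least $k$. A successful output is then a nonsingular $k\times k$ block, which contains at least $k$ ones.

Let the algorithm also read its output block, so that it reads at most $Q+k^2$ distinct entries. Given any history, the undiscovered ones are uniformly distributed over the unread positions. The values read are therefore distributed as in sampling without replacement, and the expected number of ones found is at most $(Q+k^2)t/n^2$. Consequently,
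$$k\big(1-\delta-2\sqrt\alpha(1+\sqrt\alpha)^2\big)\le(Q+k^2)\,\alpha(1+\sqrt\alpha)/n.$$
Divide by $1+\sqrt\alpha$, and use $(1-\delta)/(1+\sqrt\alpha)\ge1-\delta-\sqrt\alpha$ and $2\sqrt\alpha(1+\sqrt\alpha)\le4\sqrt\alpha$. $\square$

For comparison, run the scheme of Remark 3.5 with schedule (a) and $\tau=k^{-k}/2$, and halt it at step $k$. On zero-one matrices, every nonzero error entry exceeds $\tau$ by Hadamard's inequality. An earlier stop thus has $e_r=0$, and by (3.6) the columns outside $\mathcal C$ then have rank less than $k$. In either case, the scheme meets the requirement of Theorem 4.3.

It reads at most $(N_k+O(k^2\log(2k)))n$ entries, and the second term does not depend on $\varepsilon$. As $n\to\infty$, then $\varepsilon\to0$, and then $k\to\infty$, the ratio of this count to the lower bound tends to $1/(1-\delta)$. For small $\delta$, the column sampling scheme therefore has an asymptotically optimal leading constant. Sampling both sides costs a further factor of two.

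## 5. Conclusions

We have replaced the subset update bound of [21] by one that is sharp up to a constant, and have proved a strong rank-revealing guarantee for a HAN scheme without assumptions on the matrix. The guarantee holds at every rank reached, outside one small block, and comes with error decay and a valid stopping test. The smaller sample size is asymptotically optimal. For analytic kernels with one quasi-uniform point set, the bounds extend to the whole matrix.

Two questions remain open. We do not know whether HAN-E attains the factor $O(k\sqrt{mn})$ with only $O(k/\varepsilon)$ samples, or whether the third exchange can be omitted. Rounding errors and practical performance have not been studied here.
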